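# Near-Optimal Queries over a Factorized Version Space, for Any Number of Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In factorized active learning, the user answers $K$ yes-or-no questions about each instance, and a known Boolean function combines the answers into a final label. Existing guarantees for this setting have two shortcomings: they grow polynomially with $K$, and they measure the cost of learning all $K$ questions, although only the final labels are wanted. We ask whether an efficient strategy can compete with the best strategy aimed at the final labels alone. For conjunctions it can, with no dependence on $K$. If some strategy reaches error $\varepsilon$ with $T$ queries on average, ours reaches error $2\varepsilon$ with $O(T\Lambda\log^2(1/\varepsilon))$ queries, where $e^{-\Lambda}$ is the smallest prior mass in a single subspace. The overhead stays polylogarithmic for every constant-depth decision function. The proof extends the OSSS inequality to queries that partially reveal all coordinates at once. We also show that existing strategies lose a factor $\Omega(K)$, and that at zero error this factor is NP-hard to avoid.

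**Keywords:** active learning, version space, factorization, influence, approximation algorithms

## 1. Introduction

A user exploring a data set often judges an instance by several separate criteria, such as the price, size and color of a car. Di Palma, Diao and Liu (2020) turned this observation into a version space algorithm. Each of $K$ *subspaces* has its own unknown hypothesis $h^k$, drawn independently from a prior. Querying a point $x$ returns all the *subspatial labels* $h^1(x),\dots,h^K(x)$. The *final label* is $F(h^1(x),\dots,h^K(x))$ for a known decision function $F$, most often a conjunction.

They proposed three selection strategies. Suppose that every hypothesis has prior mass at least $e^{-\Lambda}$ in its subspace. Their *greedy* and *squared-loss* strategies identify all $K$ hypotheses within factors $O(K^2\Lambda^2)$ and $O(K^3\Lambda^2)$ of the optimal cost of doing so. As they observe, much of this effort may not affect any final label. Their *product-loss* strategy therefore queries the point whose final label is most uncertain, but it has no guarantee.

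This leaves a natural question: *how close can an efficient strategy come to the best strategy that only has to get the final labels right?* That benchmark may ignore most subspaces, decide adaptively which ones matter, and query points whose final label is already known. General algorithms treat the factorized version space as one hypothesis class and pay for the logarithm of its size, which is linear in $K$. Our answer relies on two ideas.

**Pivotal scores.** We weight the squared loss of each subspace by how much the final labels change when that subspace alone is resampled. These scores bound the progress of *every* adaptive strategy.

**Accounting by subspace.** Our potential function charges a subspace for its own uncertainty, in proportion to its influence on the final labels. The sum over subspaces is then controlled by the total influence of $F$ instead of by $K$.

Our contributions are as follows.

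1. *An inequality for the value of subspatial labels* (Section 3). Any strategy reduces the error by at most six times the expected total initial score of its queries.

2. *A near-optimal strategy* (Section 4). For conjunctions, maximizing the score matches any strategy of error $\varepsilon$ up to a factor 2 in error and $O(\Lambda\log^2(1/\varepsilon))$ in cost. An iteration takes linear time. We also cover CNF, DNF, constant-depth and monotone decision functions.

3. *Sharper bounds for existing strategies* (Section 4.3). For identifying all hypotheses, the unmodified greedy and squared-loss strategies have ratio $O(\Lambda(\Lambda+\log K))$. The dependence on $K$ thus drops from polynomial to logarithmic.

4. *Lower bounds* (Section 5). For the final labels, all three existing strategies lose a factor $\Omega(K)$. If no error is allowed, the best polynomial-time ratio is $\Theta(K\Lambda)$ for fixed $K$, and is not polylogarithmic in general, unless P = NP.

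## 2. Related Work

In this section, we review the three lines of work closest to ours.

**Version Space Algorithms.** Greedy splitting identifies a random hypothesis within a factor $O(\log(1/\pi_{\min}))$ of the optimal cost (Kosaraju et al., 1999; Dasgupta, 2005a; Guillory and Bilmes, 2009). Li et al. (2020) save a further factor $\log \mathrm{OPT}$ for uniform priors, and Szyfelbein (2026) gives a recent simple logarithmic approximation. Over a factorized version space these logarithms are of order $K\Lambda$. We borrow from this literature the device of following a strategy along the majority answers.

**Learning a Function of the Hypothesis.** Several methods avoid identifying the whole hypothesis.

- *EC²* (Golovin et al., 2010) cuts pairs of hypotheses that lead to different decisions. Cicalese et al. (2014) obtain a ratio logarithmic in the number of hypotheses for the same problem. In our setting this is $O(K\Lambda)$, in time exponential in $K$.
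- *Splitting and diameter-based methods* (Dasgupta, 2005b; Tosh and Dasgupta, 2017) cut pairs of distant hypotheses.

Our score also cuts pairs, but only those that differ in a single subspace. A query therefore earns nothing by splitting an irrelevant subspace.

**Influence and Function Evaluation.** Stochastic Boolean function evaluation (Deshpande et al., 2014) reads independent bits one at a time. The OSSS inequality (O'Donnell et al., 2005; Jain and Zhang, 2011) bounds the progress of such a strategy by the influences of the bits it reads.

The closest earlier work is Blanc et al. (2021). Using OSSS, with total influence as a potential, they show that reading the most influential of a set of uniform bits gives error $O(\varepsilon)$ at $\mathrm{Inf}(F)/\varepsilon^2$ times the optimal cost. They also allow unequal prices. We follow their plan, and our strategy reduces to their unit-price rule when each query reads one uniform bit.

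Our queries, however, read *every* coordinate, and each only in part. OSSS then gives no bound that depends on the number of queries, and total influence need not decrease, so both must be replaced. We also obtain a polylogarithmic dependence on $1/\varepsilon$. This matters in data exploration, where positives are rare and a good F-score requires a very small error.

## 3. The Value of Subspatial Labels

In this section, we define the pivotal score and show that it limits what any strategy can achieve.

### 3.1 Problem Setting

Let $\mathcal X$ be a pool of $N$ points. For $1\le k\le K$, let $\mathcal H^k$ be a set of at most $n$ functions $\mathcal X\to\{-,+\}$, with a positive prior $\pi^k$. Put
$$\Lambda=\max_k\max_{a\in\mathcal H^k}\ln\frac1{\pi^k(a)} .$$
We assume that some subspace has two hypotheses, so that $\Lambda\ge\ln2$.

The unknown $h=(h^1,\dots,h^K)$ is drawn from $\pi=\pi^1\times\dots\times\pi^K$. After any sequence of queries, the posterior is a product $\mu=\mu^1\times\dots\times\mu^K$, where $\mu^k$ is $\pi^k$ conditioned on the version space $\mathcal V^k$. The *cut probabilities* are $p^k_{x,y}=\mathbb P_{a\sim\mu^k}(a(x)=y)$.

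**Definition 1 (Task)** *A task is a finite list of functions of $h$, called targets. The **final-label task** has the targets $F(h^1(x),\dots,h^K(x))$ for $x\in\mathcal X$. The **identification task** has the targets $h^1,\dots,h^K$.*

A *strategy* queries distinct points adaptively, possibly at random, and then guesses every target. Its *cost* is the expected number of queries, and its *error* is the expected fraction of wrong guesses. Both refer to $h\sim\pi$ unless a subscript says otherwise. Let $R(\mu)$ be the least error achievable under $\mu$ without queries.

For reference, the three strategies of Di Palma et al. (2020) select a point $x$ maximizing
$$1-\prod_k(1-2p^k_{x,+}p^k_{x,-})\ \ \text{(greedy)},\qquad \sum_k2p^k_{x,+}p^k_{x,-}\ \ \text{(squared loss)},$$
or the posterior variance of the final label of $x$ (product loss).

### 3.2 Pivotal Scores

Let $d(g,h)$ be the fraction of targets on which $g$ and $h$ differ. Write $g[k\leftarrow a]$ for $g$ with its $k$-th component replaced by $a$.

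**Definition 2 (Pivotal score)** *For a product distribution $\mu$, let*
$$d_k(a,b)=\mathbb E_{g\sim\mu}\,d\big(g[k\leftarrow a],\,g[k\leftarrow b]\big).$$
*With $a,b,c$ drawn independently from $\mu^k$, put*
$$W_k=\mathbb E\,d_k(a,b),\qquad s_k(z)=\mathbb E\big[d_k(a,b)\,\mathbb 1(a(z)\ne c(z))\big].$$
*The **total influence** is $W(\mu)=\sum_kW_k$, and the **pivotal score** of a point $z$ is $S_\mu(z)=\sum_ks_k(z)$.*

Replacing $d_k$ by the constant 1 would give exactly the squared loss. With the weights $d_k$, we obtain the following inequality.

**Theorem 3 (Value of subspatial labels)** *Fix any task, product distribution $\mu$ and strategy $\mathcal A$. Let $\delta_z$ be the probability that $\mathcal A$ queries $z$ when $h\sim\mu$. Then*
$$R(\mu)-\mathrm{err}_\mu(\mathcal A)\ \le\ 6\sum_{z\in\mathcal X}\delta_zS_\mu(z)\ \le\ 6\,\mathrm{cost}_\mu(\mathcal A)\max_zS_\mu(z).$$

All scores here are computed under $\mu$, before $\mathcal A$ starts. Small scores therefore certify that no short adaptive sequence of queries can help much.

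## 4. The Pivotal Strategy

In this section, we analyze Algorithm 1. Its threshold $\lambda$ only decides when to stop and does not affect the order of the queries.

**Algorithm 1** The pivotal strategy

```
Input: pool X, product prior π, task, threshold λ > 0
1: μ ← π
2: while max_z S_μ(z) > λ do
3:     query a point z maximizing S_μ(z)
4:     condition each μ^k on the k-th subspatial label of z
5: end while
6: return the most probable value of each target under μ
```

We also allow inexact choices. Write $S^*=\max_zS_\mu(z)$. A strategy is *$\alpha$-pivotal with threshold $\lambda$* if it stops only when $S^*\le\lambda$, only queries points with $S_\mu(z)\ge\alpha\max(S^*,\lambda)$, and answers as in line 6. Algorithm 1 is 1-pivotal.

### 4.1 The Main Guarantee

Fix a parameter $L\ge0$, which is used only in the analysis. Let $B$ be the number of subspaces with $\pi^k(h^k)<e^{-L}$. For $L=\Lambda$ we have $B=0$. Our potential is
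$$\Phi=\sum_k\omega\big(\pi^k(\mathcal V^k)\big)\,W_k,\qquad \omega(\theta)=1+\max(0,L+\ln\theta).$$
It satisfies $0\le\Phi\le(1+L)W(\mu)$.

**Lemma 4** *At any posterior $\mu$, querying $z$ decreases $\Phi$ in expectation by at least $\frac23S_\mu(z)-\mathbb E_\mu B$.*

Theorem 3 bounds the error by the score, and Lemma 4 bounds the score by the decrease of the potential. It remains to bound the potential by the error.

**Definition 5 (Influence bound)** *A number $\kappa$ is an influence bound at level $v$ if $W(\mu)\le\kappa\,(R(\mu)+v)$ for every product distribution $\mu$.*

**Theorem 6** *Suppose that some strategy has error at most $\varepsilon$ and cost at most $T$. Let $v\in(0,1]$ satisfy $v\ge\varepsilon+6\lambda T$, and let $\kappa$ be an influence bound at level $v$. Then every $\alpha$-pivotal strategy with threshold $\lambda$ has error at most $v$ and cost at most*
$$\frac3{\alpha\lambda}\Big((1+L)\,\kappa\,v\log_2\frac8v+N\,\mathbb E_\pi B\Big).$$

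From now on we take $L=\Lambda$, which removes the last term. If some prior masses are tiny, one can instead take $L=\ln(nKN/\lambda)$ for $\lambda\le1$. Then $N\,\mathbb E_\pi B\le NKne^{-L}=\lambda$, and the last term contributes at most $3/\alpha$ queries.

### 4.2 Decision Functions

**Lemma 7** *For the final-label task and $v\in(0,1]$, the following are influence bounds at level $v$.*

| | Decision function $F$ | $\kappa$ |
|---|---|---|
| (a) | CNF or DNF of width $w$, of any size | $2w\ln(e/v)$ |
| (b) | AND/OR circuit of depth $D$ and size $s\ge K$, with negations allowed | $O_D(\ln^{D+2}(2s/v))$ |
| (c) | monotone | $\sqrt{2K\ln(e/v)}$ |
| (d) | arbitrary | $2K$ |

A conjunction has width 1, which gives our main result. Let $\mathrm{OPT}_0$ be the least cost of determining all final labels with zero error.

**Corollary 8** *Consider the final-label task for a conjunction.*

*(i) Suppose that some strategy has error at most $\varepsilon\in(0,\frac12]$ and cost at most $T>0$. For $\gamma\in(0,1]$, Algorithm 1 with $\lambda=\gamma\varepsilon/(6T)$ has error at most $(1+\gamma)\varepsilon$ and cost at most*
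$$\frac{72}\gamma\,(1+\Lambda)\,\ln\frac e\varepsilon\,\log_2\frac8\varepsilon\cdot T .$$

*(ii) For $\delta\in(0,1)$, Algorithm 1 with $\lambda=\delta/(6N^2)$ labels the entire pool correctly with probability at least $1-\delta$, at cost $O(\Lambda\log^2(2N/\delta))\cdot\mathrm{OPT}_0$.*

The ratio in (i) involves neither $K$ nor $N$.

### 4.3 The Greedy and Squared-Loss Strategies

For the identification task, the pivotal score is proportional to the squared loss up to a factor 2. Theorem 6 therefore applies to two existing strategies, and improves the dependence on $K$ in Theorems 23 and 25 of Di Palma et al. (2020).

**Theorem 9** *Let $\mathrm{OPT}_f$ be the least cost of identifying $h$ with certainty. The greedy and squared-loss strategies both identify $h$ at cost at most*
$$108\,(1+\Lambda)\log_2(8Ke^\Lambda)\cdot\mathrm{OPT}_f .$$

### 4.4 Implementation

**Listed hypotheses.** With $r_k(a)=\mathbb E_b\,d_k(a,b)$, we have
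$$s_k(z)=\sum_a\mu^k(a)\,r_k(a)\,p^k_{z,-a(z)}. \tag{1}$$
For a conjunction, $r_k(a)=\frac1N\sum_xp^k_{x,-a(x)}\prod_{j\ne k}p^j_{x,+}$. All scores can thus be computed in $O(KnN)$ arithmetic operations, which is linear in the size of the hypothesis tables.

**Sampled hypotheses.** Suppose instead that we can draw independent samples from each $\mu^k$, as hit-and-run does approximately for kernel classifiers. For independent $g,g',g''\sim\mu$, the quantity
$$\sum_kd\big(g,\,g[k\leftarrow g'^k]\big)\,\mathbb 1\big(g^k(z)\ne g''^k(z)\big)\in[0,K]$$
has mean $S_\mu(z)$. Average it over $M=\lceil8K^2\lambda^{-2}\ln(2N(N+1)/\delta)\rceil$ triples per iteration. Stop if no estimate exceeds $3\lambda/4$, and otherwise query the point with the largest estimate.

By Hoeffding's inequality, with probability at least $1-\delta$ all estimates in the run are accurate to $\lambda/4$. On this event the choices are those of a $\frac12$-pivotal strategy. Failures add at most $\delta$ to the error and $\delta N$ to the cost. Predicting each final label by a vote of $M$ samples adds at most $M^{-1/2}$ to the error.

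## 5. Lower Bounds

In this section, we show that avoiding the factor $K$ requires both a new selection rule and some tolerance for error. Throughout, we consider the final-label task for a conjunction.

### 5.1 Existing Strategies

**Proposition 10** *For every even $m\ge2$, there is an instance with $K=3m+2$, $\Lambda=\ln2$ and $\mathrm{OPT}_0\le3$ on which the greedy, squared-loss, product-loss and EC² strategies all have error at least $1/20$ after $m/2$ queries.*

In this instance, three of the strategies are drawn to subspaces that affect no final label. The product loss overlooks an informative point because its final label is known. The pivotal strategy determines all final labels with its first three queries.

### 5.2 The Price of Certainty

**Theorem 11** *Let instances be given by their hypothesis tables and priors, and let $s$ denote the input size. Unless P = NP, no deterministic polynomial-time strategy with zero error has cost at most $\rho\cdot\mathrm{OPT}_0$ on all instances, in either of the following cases.*

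*(a) $K\ge5$ is fixed and $\rho=1+cK\Lambda$, where $c>0$ is an absolute constant.*

*(b) $K$ is part of the input and $\rho=2^{(\log s)^{1-\gamma}}$ for a fixed $\gamma\in(0,1)$. This holds even when $\Lambda=O(\log s)$.*

Part (a) matches the $O(K\Lambda)$ ratio of Cicalese et al. (2014). Part (b) should be compared with Corollary 8(ii). On the same instances, accepting a probability $s^{-10}$ of making any mistake brings the ratio down to $O(\log^3s)$.

## 6. Conclusion

We showed that the final labels of a factorized conjunction can be learned at a cost close to optimal, whatever the number of subspaces, provided that a small error is accepted. It suffices to weight the squared loss by each subspace's effect on the final labels.

Our results are theoretical, and we have not evaluated the strategy on data. We do not know whether the factor $\Lambda\log^2(1/\varepsilon)$ is optimal. We also leave open whether the factor $\sqrt K$ in Lemma 7(c) can be avoided for weighted majorities by another rule.

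## Appendix A. Proofs

### A.1 Proof of Theorem 3

By averaging over its random choices, we may assume that $\mathcal A$ is deterministic. Let $\mathrm{tr}(g)$ be its transcript of queries and answers on $g$. For independent $g\sim\mu$ and $a,b\sim\mu^k$, define
$$Q_k=\mathbb E\Big[d_k(a,b)\,\mathbb 1\big(\mathrm{tr}(g[k\leftarrow a])\ne\mathrm{tr}(g[k\leftarrow b])\big)\Big].$$
The theorem follows from two lemmas. The first modifies the hybrid argument of O'Donnell et al. (2005). Instead of resampling a coordinate when it is read, we resample it when the answers rule out its replacement.

**Lemma 12** $R(\mu)-\mathrm{err}_\mu(\mathcal A)\le\sum_kQ_k$.

**Proof** Draw $h,h'\sim\mu$ independently and run $\mathcal A$ on $h$. For $0\le t\le N$, let $\mathcal F_t$ be the transcript of the first $t$ queries, frozen once $\mathcal A$ stops. Let $V_t^k$ be the set of hypotheses that agree with $h^k$ on these queries. Given $\mathcal F_t$, the law of $h$ is $\prod_k\mu^k(\cdot\mid V^k_t)$. Define
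$$u_t^k=\begin{cases}h^k&\text{if }h'^k\in V^k_t,\\ h'^k&\text{otherwise.}\end{cases}$$

Given $\mathcal F_t$, the components of $u_t$ are independent. Each $a\notin V_t^k$ is taken with probability $\mu^k(a)$, and each $a\in V^k_t$ with probability $\mu^k(V^k_t)\,\mu^k(a\mid V^k_t)=\mu^k(a)$. Hence $u_t\sim\mu$ given $\mathcal F_t$.

In particular, $u_N$ is independent of the output of $\mathcal A$, so this output has error at least $R(\mu)$ against $u_N$. Since $u_0=h$, the triangle inequality gives
$$R(\mu)-\mathrm{err}_\mu(\mathcal A)\le\sum_{t=1}^N\mathbb E\,d(u_{t-1},u_t).$$

Now condition on $\mathcal F_{t-1}$, which fixes the $t$-th query. The pair $(u^k_{t-1},u^k_t)$ is then a function of $(h^k,h'^k)$, so these $K$ pairs are independent. Both members of the $k$-th pair have law $\mu^k$.

Pass from $u_{t-1}$ to $u_t$ one component at a time. When component $k$ changes, the others have law $\prod_{j\neq k}\mu^j$ and are independent of the $k$-th pair. Therefore
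$$\mathbb E\,d(u_{t-1},u_t)\le\sum_k\mathbb E\,d_k(u^k_{t-1},u^k_t).$$

Finally, $u^k_t$ changes at most once as $t$ grows, so
$$\sum_td_k(u^k_{t-1},u^k_t)=d_k(h^k,h'^k)\,\mathbb 1(h'^k\notin V^k_N).$$
We have $h'^k\notin V^k_N$ exactly when $\mathrm{tr}(h[k\leftarrow h'^k])\ne\mathrm{tr}(h)$. The expectation of the right side is thus $Q_k$. ∎

**Lemma 13** $Q_k\le6\sum_z\delta_zs_k(z)$.

**Proof** Let $\mathrm{maj}(z)$ be a most probable label of $z$ under $\mu^k$, and let $\eta(z)\le\frac12$ be the probability of the other label. In (1), the factor $p^k_{z,-a(z)}$ is always at least $\eta(z)$. It is at least $\frac12$ when $a(z)\ne\mathrm{maj}(z)$. Thus
$$s_k(z)\ge\tfrac12\,\mathbb E\big[r_k(a)\mathbb 1(a(z)\ne\mathrm{maj}(z))\big],\qquad s_k(z)\ge\eta(z)W_k. \tag{2}$$

Fix $g^j$ for all $j\ne k$, and let $Q$ be the corresponding conditional value of $Q_k$. Run $\mathcal A$, answering with $\mathrm{maj}$ in subspace $k$ and with $g^j$ in the others. Let $z_1,z_2,\dots$ be its queries. Let $C_t$ be the set of $a\in\mathcal H^k$ that agree with $\mathrm{maj}$ on $z_1,\dots,z_t$, and put $\beta_t=\mu^k(C_t)$. End the run at the first time $\ell$ at which $\mathcal A$ stops or $\beta_\ell=0$.

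If $c\in C_{t-1}$, the run on $g[k\leftarrow c]$ queries $z_t$. Hence
$$\Sigma:=\sum_{t=1}^\ell\beta_{t-1}s_k(z_t)\ \le\ \mathbb E_{c\sim\mu^k}\sum_{z\text{ queried on }g[k\leftarrow c]}s_k(z). \tag{3}$$

We bound $Q$ in two ways. First, any two hypotheses of positive mass in $C_\ell$ give the same transcript. By a union bound and (2),
$$Q\le2\,\mathbb E[r_k(a)\mathbb 1(a\notin C_\ell)]\le4\sum_ts_k(z_t),$$
and so $\beta_\ell Q\le4\Sigma$.

Second, $\beta_{t-1}-\beta_t\le\eta(z_t)$, which gives
$$1-\beta_\ell\le1-\beta_\ell^2=\sum_t(\beta_{t-1}^2-\beta_t^2)\le2\sum_t\beta_{t-1}\eta(z_t).$$
Together with $Q\le W_k$ and (2), this yields $(1-\beta_\ell)Q\le2\Sigma$.

Adding the two bounds gives $Q\le6\Sigma$. The right side of (3) averages over the $g^j$ to $\sum_z\delta_zs_k(z)$. ∎

### A.2 Proof of Lemma 4

Fix $k$, and write $\theta=\pi^k(\mathcal V^k)$ and $p_y=p^k_{z,y}$. The updated function $d_k$ depends only on the answers in the other subspaces. It is independent of the answer in subspace $k$, and its expectation is the current $d_k$.

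If $p_+p_-=0$, then $s_k(z)=0$ and the $k$-th term of $\Phi$ is unchanged in expectation. Otherwise, let
$$D_{yy'}=\mathbb E[d_k(a,b)\mid a(z)=y,\ b(z)=y']\in[0,1].$$
The expected new value of the $k$-th term is $\sum_yp_y\,\omega(p_y\theta)D_{yy}$. Put
$$G=W_k-\sum_yp_yD_{yy}=p_+p_-(2D_{+-}-D_{++}-D_{--}).$$

We claim that $G\ge0$. The function $d_k$ is an average of functions of the form $\mathbb 1(\varphi(a)\ne\varphi(b))$. For such a function, $2D_{+-}-D_{++}-D_{--}$ is the squared Euclidean distance between the laws of $\varphi(a)$ given $a(z)=+$ and given $a(z)=-$. This proves the claim.

By Definition 2,
$$s_k(z)=p_+p_-\Big(D_{+-}+\sum_yp_yD_{yy}\Big)=\frac G2+p_+p_-\sum_y\Big(\frac12+p_y\Big)D_{yy}\le\frac G2+\frac32\sum_yp_y(1-p_y)D_{yy}.$$

The expected decrease of the $k$-th term equals
$$\omega(\theta)G+\sum_yp_y\big(\omega(\theta)-\omega(p_y\theta)\big)D_{yy}.$$
If $p_y\theta\ge e^{-L}$, then $\omega(\theta)-\omega(p_y\theta)=\ln(1/p_y)\ge1-p_y$. Otherwise this difference is still nonnegative, and the answer $y$ implies $\pi^k(h^k)<e^{-L}$.

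Since $\omega\ge1$, the decrease is at least $\frac23s_k(z)-\mathbb P_\mu(\pi^k(h^k)<e^{-L})$. Summing over $k$ proves the lemma. ∎

### A.3 Proof of Theorem 6

Let $\tau\le N$ be the number of queries of the pivotal strategy. Let $\mu_t$, $\Phi_t$ and $S^*_t$ refer to the state after $t$ queries. Define
$$\sigma_0=\tau,\qquad\sigma_j=\min\{t:S_t^*\le2^j\lambda\}\quad(j\ge1).$$
These stopping times are nonincreasing in $j$ and vanish for large $j$. Moreover, $S^*_{\sigma_j}\le2^j\lambda$ for all $j\ge0$.

Let $\mathcal A$ be the strategy in the statement. Apply Theorem 3 to $\mu_{\sigma_j}$ and to $\mathcal A$, run from its beginning. The posterior averages to the prior, so the conditional error and cost of $\mathcal A$ average to at most $\varepsilon$ and $T$. Hence
$$\mathbb E\,R(\mu_{\sigma_j})\le\varepsilon+6\cdot2^j\lambda T\le2^jv .$$
The case $j=0$ is the claimed error bound. Since $R\le1$, Definition 5 also gives
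$$\mathbb E\,\Phi_{\sigma_{j+1}}\le(1+L)\,\kappa\,\big(\min(2^{j+1}v,1)+v\big).$$

When $\sigma_{j+1}\le t<\sigma_j$, the next query has score at least $\alpha2^j\lambda$. This event is determined before that query is answered, so we may sum Lemma 4 over it:
$$\tfrac23\,\alpha2^j\lambda\;\mathbb E[\sigma_j-\sigma_{j+1}]\le\mathbb E\,\Phi_{\sigma_{j+1}}+\mathbb E[B(\sigma_j-\sigma_{j+1})].$$
Dividing by $2^j$ and summing over $j\ge0$, we obtain
$$\tfrac23\,\alpha\lambda\,\mathbb E\tau\le(1+L)\,\kappa\sum_{j\ge0}\big(\min(2v,2^{-j})+2^{-j}v\big)+N\,\mathbb EB .$$
Split the series at $J=\lceil\log_2(1/v)\rceil$. It is at most $2vJ+2v+2v\le2v\log_2(8/v)$, which gives the cost bound. ∎

### A.4 Proof of Lemma 7

Both $W$ and $R$ are averages over the pool, so it suffices to treat one point. Its subspatial labels $y=(y_1,\dots,y_K)$ are independent bits. Let $y^{(k)}$ be $y$ with bit $k$ resampled, and put
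$$P=\mathbb P(F(y)=+),\qquad r=\min(P,1-P),\qquad I=\sum_k\mathbb P\big(F(y)\ne F(y^{(k)})\big).$$
We must show that $I\le\kappa(r+v)$. Each term of $I$ is at most $2r$, which proves (d) and lets us assume $r>0$.

**(a)** We adapt the coding argument of Paturi et al. (1999); see also Amano (2011). Negating $F$ if necessary, assume that it is a CNF. Call $k$ *critical* at $y$ if flipping $y_k$ changes $F$, and let $q_k(y)$ be the probability that resampling flips $y_k$. As $(y,y^{(k)})$ is exchangeable, for either sign
$$I=2\,\mathbb E\Big[\mathbb 1(F(y)=\pm)\sum_{k\text{ critical}}q_k(y)\Big].$$
If $F(y)=-$, all critical bits lie in any one violated clause. Hence $I\le2w(1-P)$.

Next, condition on $F(y)=+$. The conditional law has relative entropy $\ln(1/P)$ with respect to the product law. Expand this by the chain rule in a uniformly random order of the bits, noting that all terms are nonnegative.

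If $k$ is critical, some clause is satisfied by bit $k$ alone. With probability at least $1/w$, the other bits of that clause precede $k$. Bit $k$ is then forced, and its term equals $-\ln(1-q_k(y))\ge q_k(y)$. Therefore $\ln(1/P)\ge I/(2wP)$.

The two bounds give $I\le2wr\ln(e/r)$. By concavity, $r\ln(e/r)\le v+r\ln(1/v)\le(r+v)\ln(e/v)$.

**(b)** We use the main lemma of Linial et al. (1993): if a Boolean function $f$ of uniform bits has a circuit of depth $D'$ and size $s'$, then
$$\sum_{|A|>t}\hat f(A)^2\le2s'\,2^{-t^{1/D'}/20}.$$

Round the bias of each bit to a multiple of $2^{-b}$, where $b=\lceil\log_2(4K^2/v)\rceil$. Coupling the old and new bits shows that the new quantities $I'$ and $r'$ satisfy $I\le I'+K(K+1)2^{-b}\le I'+v/2$ and $r'\le r+v$.

Generate each rounded bit by comparing its own block of $b$ uniform bits with a constant. The comparison and its negation are DNFs of size $O(b)$. The indicator $f$ of $F=+$ then has depth at most $D+2$ and size $s'=s+O(Kb)$.

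Resampling a block changes $f$ with probability $2\sum\hat f(A)^2$, where the sum is over the sets $A$ meeting that block. Hence
$$I'\le2t\operatorname{Var}f+2K\sum_{|A|>t}\hat f(A)^2\le2tr'+v/2$$
for $t=\lceil(20\log_2(8Ks'/v))^{D+2}\rceil$. Thus $I\le(2t+1)(r+v)$.

**(c)** This is the usual level-one argument (O'Donnell, 2014). Let $Z$ be the number of positive bits, and let $E$ be the event that $F$ takes its less likely value. Monotonicity gives
$$I=2\operatorname{Cov}(\mathbb 1(F=+),Z)=2r\,\big|\mathbb E[Z-\mathbb EZ\mid E]\big|.$$
By Jensen's inequality and Hoeffding's lemma, $t\,\mathbb E[Z-\mathbb EZ\mid E]\le\ln(1/r)+Kt^2/8$ for every real $t$. Optimizing over $t$ gives $I\le r\sqrt{2K\ln(1/r)}$.

If $r\ge v$, the claim is immediate. If $r<v$, it follows because $u\sqrt{\ln(e/u)}$ is increasing on $(0,1]$. ∎

### A.5 Proof of Corollary 8

Apply Theorem 6 with $\alpha=1$, $L=\Lambda$ and $\kappa=2\ln(e/v)$.

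For (i), take $v=(1+\gamma)\varepsilon$, so that $v/\lambda\le12T/\gamma$.

For (ii), if $\mathrm{OPT}_0=0$ then all targets are constant and all scores vanish. Otherwise $1\le\mathrm{OPT}_0\le N$, and we take $v=6\lambda\,\mathrm{OPT}_0\in[\delta/N^2,\delta/N]$. The expected number of mistakes is then at most $Nv\le\delta$. ∎

### A.6 Proof of Theorem 9

For the identification task, $d_k(a,b)=\mathbb 1(a\ne b)/K$. Since $1-\sum_a\mu^k(a)^2\le2(1-\max_a\mu^k(a))$, we may take $\kappa=2$.

Put $q(z)=\sum_kp^k_{z,+}p^k_{z,-}$. The event in the definition of $Ks_k(z)$ is $\{a\ne b,\ a(z)\ne c(z)\}$. It contains $\{b(z)=c(z)\neq a(z)\}$ and is contained in $\{a(z)\ne c(z)\}$. Hence
$$q(z)\le KS_\mu(z)\le2q(z).$$

The squared-loss strategy maximizes $q$. The greedy strategy maximizes $-\sum_k\ln(1-2p^k_{z,+}p^k_{z,-})$, which lies between $2q(z)$ and $3q(z)$. Both therefore choose a point with $S_\mu(z)\ge S^*/3$.

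Until $h$ is identified, some point has both cut probabilities at least $e^{-\Lambda}$ in some subspace, so $S^*\ge e^{-\Lambda}/(2K)$. Once $h$ is identified, $S^*=0$. Both strategies are thus $\frac13$-pivotal with threshold $\lambda=e^{-\Lambda}/(6K)$.

Every informative query removes a hypothesis from some subspace, so $1\le\mathrm{OPT}_f\le Ke^\Lambda$. Now apply Theorem 6 with $\varepsilon=0$ and $v=6\lambda\,\mathrm{OPT}_f\in[e^{-\Lambda}/K,1]$. ∎

### A.7 Proof of Proposition 10

Each subspace has two equally likely hypotheses, which we view as a fair bit. In each subspace, a point either *reads* the bit, meaning that its label equals the bit, or has a fixed label. There are 2 *heavy* bits, $m$ *light* bits and $2m$ *idle* bits. The pool consists of:

- for each heavy bit, $m$ points that read it and are positive elsewhere;
- for each light bit, one point that reads it and is positive elsewhere;
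- $m$ *decoys*, each reading its own two idle bits and negative elsewhere;
- one *key*, reading all light bits and negative elsewhere.

Thus $N=4m+1\le5m$. The key and one point for each heavy bit determine all final labels. Until its bits are known, each of these has pivotal score $m/(4N)$, against at most $1/(4N)$ for the light points and 0 for the decoys.

The greedy and squared-loss strategies prefer points that read more unknown bits. They do not read a heavy bit while an unqueried decoy remains.

EC² minimizes the probability that two posterior samples with different final labelings both remain consistent with the answer. Conditionally on the labelings being different, this probability is $1/16$ for an unqueried decoy. For a point reading a heavy bit it is at least $\frac14\cdot\frac12$, while both heavy bits are unknown: both samples may match the answer and differ on the other heavy bit. So EC² also prefers the decoys.

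After $m/2$ queries, these three strategies have error at least $m/N\ge1/5$.

The product-loss strategy does not query the key while any final label is uncertain. After $m/2$ queries, at least $m/2$ light bits are unknown, and its error is at least $m/(4N)\ge1/20$. ∎

### A.8 Proof of Theorem 11

**A covering problem.** We are given disjoint nonempty sets $U^1,\dots,U^{K-1}$ and $m$ *tests*, each covering a subset of their union. We are also given *requirements* $e$. Each consists of a nonempty index set $I_e$ and sets $A_{e,k}\subseteq U^k$ for $k\in I_e$.

A set of tests is *feasible* if, for every $e$, it covers all of $A_{e,k}$ for some $k\in I_e$. Let $\mathrm{opt}$ be the least size of a feasible set, and assume that $1\le\mathrm{opt}\le m$.

**The reduction.** The pool consists of the tests and of the points $(e,j)$ for $1\le j\le m$. Subspace $K$ has a single hypothesis, negative on the tests and positive elsewhere. Each subspace $k<K$ has a *default* hypothesis and hypotheses $(u,j)$ for $u\in U^k$ and $1\le j\le m$. Their labels are as follows.

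- At a test, the positive hypotheses are the $(u,j)$ such that the test covers $u$.
- At $(e,j)$ with $k\in I_e$, they are the $(u,j)$ with the same $j$ and with $u\in A_{e,k}$.
- At $(e,j)$ with $k\notin I_e$, all hypotheses are positive.

The non-default hypotheses of a subspace share prior mass $1/(2KN)$ equally, and hypotheses that coincide on the pool are merged. The all-default hypothesis $h_0$ has probability at least $1-1/(2N)$. Moreover, $\Lambda$ is at most an absolute constant times the logarithm of the size of the covering instance.

We first bound $\mathrm{OPT}_0$. Query an optimal feasible set. If the answers are those of $h_0$, then every point $(e,j)$ is certainly negative in some subspace, so all final labels are negative. Otherwise, query the whole pool. This gives $\mathrm{OPT}_0\le\mathrm{opt}+\frac12$.

Conversely, take a zero-error strategy with ratio $\rho$, and let $q$ be its number of queries on $h_0$. Its cost is at least $q/2$, so $q\le3\rho\cdot\mathrm{opt}$.

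If $q\ge m$, the set of all tests is feasible and has size at most $q$. If $q<m$, there is an index $j$ for which no point $(e,j)$ was queried. We claim that the queried tests are then feasible. If not, some $e$ has an uncovered element $u_k\in A_{e,k}$ for every $k\in I_e$. Take $(u_k,j)$ in each subspace $k\in I_e$ and the default elsewhere. This hypothesis gives the same answers as $h_0$, but makes the final label of $(e,j)$ positive, contradicting zero error.

In both cases, simulating the strategy on $h_0$ gives a $3\rho$-approximation for the covering problem.

**Part (b).** Dinur and Safra (2004) showed the following for monotone AND–OR–AND formulas of size $\ell$: for every fixed $\gamma>0$, it is NP-hard to approximate the least number of true variables in a satisfying assignment within $2^{(\log\ell)^{1-\gamma}}$.

This is a special case of our covering problem. The tests are the variables and the requirements are the OR gates. For each AND gate $k$ below $e$, the set $A_{e,k}=U^k$ consists of the variable occurrences in that gate, and a variable covers its own occurrences. The reduction has polynomial size and $\gamma$ is arbitrary, so (b) follows.

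**Part (a).** We use two polynomial-time gap reductions from satisfiability.

- For fixed $r\ge4$, vertex cover in $r$-partite $r$-uniform hypergraphs with a given partition has gap at least $r/2-1$ (Sachdeva and Saket, 2011).
- A formula of length $\ell$ reduces to a set cover instance of size at most $\ell^{C_0}$ with gap $c_0\ln\ell$, for absolute constants $c_0,C_0>0$ (Dinur and Steurer, 2014).

Apply the first reduction with $r=K-1$, obtaining parts $V_1,\dots,V_r$. Pad the same formula to a length $\ell$ exceeding $K$ and the size of the hypergraph. Then apply the second reduction, obtaining a set system on a universe $U$.

Put $U^k=V_k\times U$. For each vertex $x$ and each set $C$ of the system, create a test covering $\{x\}\times C$. For each hyperedge $e=(x_1,\dots,x_r)$, let $I_e=\{1,\dots,r\}$ and $A_{e,k}=\{x_k\}\times U$.

A set of tests is feasible exactly when the vertices $x$ for which it covers $\{x\}\times U$ form a vertex cover. Hence $\mathrm{opt}$ is the product of the two optima, and its gap is at least $(r/2-1)c_0\ln\ell\ge(c_0K/5)\ln\ell$.

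Finally, $\Lambda\le C_1\ln\ell$ for an absolute constant $C_1$. For $c=c_0/(30C_1)$ and large $\ell$, the gap exceeds $3(1+cK\Lambda)$, which proves (a). ∎

## References

K. Amano. Tight bounds on the average sensitivity of k-CNF. *Theory of Computing*, 7:45–48, 2011.

G. Blanc, J. Lange, and L.-Y. Tan. Query strategies for priced information, revisited. In *Symposium on Discrete Algorithms*, 2021.

F. Cicalese, E. Laber, and A. M. Saettler. Diagnosis determination: decision trees optimizing simultaneously worst and expected testing cost. In *International Conference on Machine Learning*, 2014.

S. Dasgupta. Analysis of a greedy active learning strategy. In *Advances in Neural Information Processing Systems 17*, 2005a.

S. Dasgupta. Coarse sample complexity bounds for active learning. In *Advances in Neural Information Processing Systems 18*, 2005b.

A. Deshpande, L. Hellerstein, and D. Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. In *Symposium on Discrete Algorithms*, 2014.

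L. Di Palma, Y. Diao, and A. Liu. Efficient version space algorithms for "human-in-the-loop" model development, 2020.

I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5):247–254, 2004.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Symposium on Theory of Computing*, 2014.

D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *Advances in Neural Information Processing Systems 23*, 2010.

A. Guillory and J. Bilmes. Average-case active learning with costs. In *Algorithmic Learning Theory*, 2009.

R. Jain and S. Zhang. The influence lower bound via query elimination. *Theory of Computing*, 7:147–153, 2011.

S. R. Kosaraju, T. M. Przytycka, and R. Borgstrom. On an optimal split tree problem. In *Workshop on Algorithms and Data Structures*, 1999.

R. Li, P. Liang, and S. Mussmann. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. In *Symposium on Discrete Algorithms*, 2020.

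N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40(3):607–620, 1993.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

R. O'Donnell, M. Saks, O. Schramm, and R. A. Servedio. Every decision tree has an influential variable. In *Symposium on Foundations of Computer Science*, 2005.

R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*, 1999.

S. Sachdeva and R. Saket. Nearly optimal NP-hardness of vertex cover on k-uniform k-partite hypergraphs. arXiv:1105.4175, 2011.

M. Szyfelbein. Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover. arXiv:2604.12036, 2026.

C. Tosh and S. Dasgupta. Diameter-based active learning. In *International Conference on Machine Learning*, 2017.
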